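# An infinite-order sliding mode observer for heat conduction with a bounded unknown input at the inaccessible boundary

Claude

*Autonomous unpublished manuscript*

## Abstract

Higher-order sliding mode observers recover the state of a strongly observable linear system exactly, provided that finitely many derivatives of the output reveal the unknown input. This article treats a case in which no finite number does. The plant is a possibly unstable reaction–diffusion equation in a rod or slab, whose reaction coefficient may depend on the depth. An unknown flux with a known bound acts on one face, and the temperature is measured on the opposite face. The proposed observer consists of one copy of the plant in a normal form, an explicit output injection and one additional scalar state. Without noise, it reconstructs the state and the flux exactly after a finite time, from every initial state, whenever its single gain exceeds the flux bound. Under measurement noise of sufficiently small but unknown amplitude $N$, its error, measured in $L^1$ over the depth, is ultimately $O(1/\log(1/N))$. No estimator achieves a better order, even if it knows $N$.

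## 1. Introduction

Process monitoring and fault detection often require a state estimate while an unmeasured input acts on the plant. For finite-dimensional linear systems this task is well understood. Linear unknown input observers need the observer matching condition (Hautus, 1983), which asks that the input be visible in the first derivative of the output. For bounded inputs and strongly observable plants, the robust exact differentiator removes this condition (Levant, 2003; Fridman et al., 2007). Niederwieser et al. (2021) showed that neither a cascade of observers nor a bounded state is needed for this purpose. They transform the plant into coupled chains of integrators, up to an output injection, and apply the injection of the differentiator to a single copy of this normal form.

These designs differentiate the output finitely many times. If the input reaches the sensor by diffusion, no derivative of the output contains it. The standard example is a wall which is heated from an inaccessible side and observed from the other side. Recovering its temperature is the sideways heat problem, which is severely ill-posed (Carasso, 1982; Beck et al., 1985).

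Sliding mode and unknown input designs for parabolic equations avoid this situation. They use a measurement at the disturbed boundary, or a sliding variable on which the input acts directly (Pisano & Orlov, 2012; Feng & Guo, 2017; Balogoun et al., 2022). Backstepping observers admit a sensor at the opposite boundary (Smyshlyaev & Krstic, 2005), but disturbances then leave a residual error (Bi et al., 2024). Time-varying gains yield convergence at a prescribed time (Coron & Nguyen, 2017; Espitia et al., 2019; Steeves et al., 2019). Such gains diverge at that time, whatever the noise, and do not define an observer afterwards.

The contribution of this article is an observer of the type of Niederwieser et al. (2021) for this case of infinite relative degree. It is autonomous and stores no past measurements. It is exact in finite time for every measurable flux within a known bound, and its accuracy under small noise has the optimal order. An observer with these properties does not seem to have been given before.

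The injection gain is a prescribed-time backstepping gain of the kind used by Steeves et al. (2019), with the remaining time replaced by a state which the output error can push upwards. Updating an observer gain is a familiar idea (Andrieu et al., 2009), and the update used here has the form of the cumulative sum statistic of Page (1954). The main new ingredient is a positivity property of the heat kernel, which shows that these upward motions never increase a certain norm of the error.

Section 2 states the problem. Section 3 presents the normal form, the observer and a lower bound for all estimators. Section 4 proves convergence, Section 5 gives an example, and Section 6 concludes the article.

### 1.1 Preliminaries

Let $\mathcal H\neq\{0\}$ be a real separable Hilbert space with norm $|\cdot|$. Let $B$ be a self-adjoint, nonpositive operator on $\mathcal H$ with compact resolvent.

For a scalar or $\mathcal H$-valued measure $\mu$ on $[0,1]$, the total variation is $\|\mu\|$, and $\langle\mu,\phi\rangle=\int\phi\,d\mu$. Functions are identified with densities, so that $\|\cdot\|$ is also the $L^1$ norm. The maximum norm on $C[0,1]$ and the induced operator norm are written $\|\cdot\|_\infty$. Adjoints of operators on $C[0,1]$ act on measures. The test functions are
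$$\mathcal D=\{\phi\in C^2[0,1]:\phi'(0)=0\}.$$

The Neumann heat semigroup on $[0,1]$ is $S_\tau$, and
$$K_\tau(z)=(S_\tau\delta_1)(z)=\frac1{\sqrt{\pi\tau}}\sum_{j\in\mathbb Z}e^{-(1-z-2j)^2/4\tau}.\tag{1}$$
Its cosine series shows that $K_\tau(z)\le K_\tau(1)=O(1+\tau^{-1/2})$.

For a measure-valued source $d$ with locally integrable norm, the solution of $\partial_tw=\partial_z^2w+(B-1)w+d$ is
$$w(t)=e^{t(B-1)}S_tw(0)+\int_0^te^{(t-s)(B-1)}S_{t-s}d(s)\,ds.\tag{2}$$
Atoms of $d$ at the end points represent boundary fluxes. The solution is continuous in $L^1$. Evaluating (2) at $z=1$ defines a locally integrable trace $w(1,t)$. For $\phi\in\mathcal D$, and in each eigendirection of $B$,
$$\tfrac{d}{dt}\langle w,\phi\rangle=\langle w,\phi''\rangle+(B-1)\langle w,\phi\rangle-\phi'(1)w(1,t)+\langle d,\phi\rangle.\tag{3}$$

Finally, let $\psi_s\in\mathcal D$ solve $\partial_s\psi_s=\psi_s''$ for $s>0$, with integrable flux $\psi_s'(1)$ and weak limit $\psi_0$ as $s\to0$. Duhamel's formula then reads
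$$\psi_s=S_s\psi_0+\int_0^sK_\tau\,\psi'_{s-\tau}(1)\,d\tau.\tag{4}$$

## 2. Problem statement

Consider the system
$$\begin{aligned}&\partial_tx=\partial_z^2x+a(z)x+Bx,\qquad 0<z<1,\\&\partial_zx(0,t)=q_0x(0,t)-\Delta(t),\qquad\partial_zx(1,t)=q_1x(1,t),\\&y(t)=x(1,t)+v(t),\end{aligned}\tag{5}$$
where $x(z,t)\in\mathcal H$, $a\in C^1([0,1];\mathbb R)$ and $q_0,q_1\in\mathbb R$. The initial state is square integrable, and (5) is understood in the weak sense. The unknown input and the noise are measurable and satisfy
$$|\Delta(t)|\le L,\qquad|v(t)|\le N.$$
The bound $L>0$ is known, whereas $N$ is not. The plant may be unstable.

The choice $\mathcal H=\mathbb R$, $B=0$ describes a rod. For a slab $(0,1)\times\Omega$ with a bounded Lipschitz domain $\Omega$, take $\mathcal H=L^2(\Omega)$ and let $B$ be the Dirichlet or Neumann Laplacian. The unknown flux is then a function of time and of the position on the face.

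The goal is an observer which is exact after a finite time if $v=0$, and whose error has the smallest possible order as $N\to0$. The two requirements pull in opposite directions:

- The state can be expanded in a series of all time derivatives of the noise-free output, but this formula tolerates no noise.
- A regularized inversion tolerates noise, but a fixed regularization parameter leaves an error when $v=0$.

## 3. Observer normal form and robust observer design

### 3.1 Observer normal form

The heat equation takes over the role of the chain of integrators. The required transformation is classical.

**Theorem 3.1.** There are a bounded linear transformation $x\mapsto\bar x$ of $L^1(0,1;\mathcal H)$ with bounded inverse and a finite scalar measure $\alpha$ such that $\bar x(1,t)=x(1,t)$ and
$$\partial_t\bar x=\partial_z^2\bar x+(B-1)\bar x+\alpha\,\bar x(1,t)+\delta_0\Delta.\tag{6}$$

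*Proof.* The Goursat problem
$$p_{zz}+(a(z)+1)p=p_{\xi\xi},\qquad p_\xi(z,0)=0,\qquad p(z,z)=q_0-\tfrac12\int_0^z(a+1)$$
has a $C^2$ solution $p(z,\xi)$ on $0\le\xi\le z\le1$ (Marchenko, 1986, Chapter 1). Put $P\phi(z)=\phi(z)+\int_0^zp(z,\xi)\phi(\xi)\,d\xi$. For $\phi\in\mathcal D$, integration by parts gives
$$(P\phi)''+aP\phi=P(\phi''-\phi),\qquad(P\phi)'(0)=q_0\phi(0).$$
Set $\bar x=P^*x$. This Volterra transformation is boundedly invertible and preserves the value at $z=1$. Testing (5) with $P\phi$ yields (3) for the source in (6), where
$$\langle\alpha,\phi\rangle=q_1(P\phi)(1)-(P\phi-\phi)'(1).\qquad\square$$

### 3.2 Robust observer design

For $\theta>0$, let $b=2/\theta$ and
$$g_\theta(\zeta)=e^{-\zeta/4\theta}\,\frac{b\,I_1(b\sqrt\zeta)}{\sqrt\zeta},\qquad\ell_\theta=\frac{2}{\theta^2}\,\delta_1+(g_\theta+2g_\theta')(1-z^2)\,dz.\tag{7}$$
Here $I_1$ is the modified Bessel function, and $g_\theta+2g_\theta'$ is evaluated at $1-z^2$. Appendix A.1 shows that $\ell_\theta$ is a positive measure. Define
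$$\rho(\theta)=1/\|\ell_\theta\|,\qquad m_\theta=\rho(\theta)\ell_\theta,\qquad\rho(0)=0,\qquad m_0=\delta_0.$$
The same appendix shows that $\rho$ and the probability measures $m_\theta$ are continuous at $\theta=0$, the latter in the weak sense, and that
$$1/\rho(\theta)\le b\sinh b\le\tfrac12e^{4/\theta}.\tag{8}$$

The proposed observer is
$$\begin{aligned}&\partial_t\hat x=\partial_z^2\hat x+(B-1)\hat x+\alpha y+m_\theta\nu,\\&\rho(\theta)\,\nu=y-\hat x(1,t),\\&\dot\theta=|\nu|/\kappa-1\quad\text{if }\theta>0,\qquad\quad|\nu|\le\kappa\quad\text{if }\theta=0.\end{aligned}\tag{9}$$
A solution consists of a locally absolutely continuous $\theta\ge0$, a locally integrable $\nu$, and $\hat x$ given by (2), such that the last two lines hold almost everywhere.

For $\theta>0$, the output error is injected through the linear gain $\ell_\theta$. For $\theta=0$, the observer is in sliding mode: its output error vanishes, and $\nu$ is an equivalent flux at $z=0$ of size at most $\kappa$.

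**Theorem 3.2.** Let $\kappa>L$, $\theta(0)>0$ and $\hat x(0)\in L^1(0,1;\mathcal H)$. Denote the estimation error by $\sigma=\bar x-\hat x$.

a) For all admissible $\Delta$ and $v$, the observer (9) has a solution on $[0,\infty)$.

b) If $v=0$, every solution satisfies $\sigma(t)=0$, $\theta(t)=0$ and, almost everywhere, $\nu(t)=\Delta(t)$ for
$$t\ge t^*=\frac{\kappa\theta(0)+e^{4/\theta(0)}\|\sigma(0)\|}{\kappa-L}.$$

c) Let $0<N<N_0=\dfrac{\kappa-L}{2(1+\|\alpha\|)}$. Then every solution satisfies
$$\|\sigma(t)\|\le\frac{3520\,\kappa}{\log(N_0/N)}$$
after a finite time. For given $\kappa$, $L$, $\theta(0)$ and $\|\sigma(0)\|$, this time is bounded uniformly in $\Delta$ and $v$, and stays bounded as $N\to0$.

The proof is given in Section 4. The order in part c) cannot be improved, as the usual indistinguishability argument shows.

**Theorem 3.3.** There is a $\delta>0$, depending only on the plant, with the following property. Let $0<N\le\delta L$ and $t\ge1$, and consider any estimate of $\bar x(t)$ which is a function of $y|_{[0,t]}$. Then there are admissible $\Delta$ and $v$, with $x(0)=0$, for which its $L^1$ error is at least
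$$\frac{L}{8\log(L/N)}.$$

*Proof.* Restrict (6) to an eigendirection of $B$ with eigenvalue $-\beta$. Put $h=1/(4\log(L/N))$. Let $\Delta=L$ on $[t-h,t]$ and $\Delta=0$ before. The trace of $\bar x$ solves a weakly singular Volterra equation and is continuous. By (2), its maximum modulus $M$ on $[0,t]$ satisfies
$$M\le L\int_0^hK_\tau(0)\,d\tau+M\|\alpha\|\int_0^hK_\tau(1)\,d\tau.$$
For small $h$, the coefficient of $M$ on the right is at most $1/2$. By (1), the first integral is then at most $\frac12e^{-1/4h}$. Hence $M\le Le^{-1/4h}=N$. On the other hand,
$$\|\bar x(t)\|\ge h\big(Le^{-(1+\beta)h}-\|\alpha\|N\big)\ge Lh/2$$
if $\delta$ is small. With admissible noise, both $\bar x$ and $-\bar x$ produce $y\equiv0$. Any estimate misses one of them by at least $Lh/2$. $\square$

**Remark 1.** The condition on $\kappa$ is sharp up to equality. If $v=0$ and $\sigma$ vanishes on an interval, then $\delta_0\Delta=m_\theta\nu$ there. Moreover, $\nu=0$ wherever $\theta>0$, and $|\nu|\le\kappa$ elsewhere. Thus $|\Delta|\le\kappa$.

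**Remark 2.** No linear estimator has properties b) and c) together. If it is exact at time $t\ge1$ for $x(0)=0$, then by scaling it is exact for every $L$. Keep the plant at rest and use the trace from the last proof as noise. The resulting error is at least $L/(8\log(L/N))$, where $L$ is arbitrarily large.

**Remark 3.** A boundary layer of width $\varepsilon\le\theta(0)$ is obtained by replacing the last line of (9) with
$$\dot\theta=|\nu|/\kappa-\min\{1,\,2\theta/\varepsilon-1\}.\tag{10}$$
Then $\theta\ge\varepsilon/2$, the gain is bounded and the solution is unique. For $N<N_0$, the proof below gives the ultimate bound $440\kappa\max\{\varepsilon,\,8/\log(N_0/N)\}$.

## 4. Convergence of the observer

### 4.1 Construction of the Lyapunov functional

Consider the Volterra operator $J\phi(z)=\frac z2\int_0^z\phi$. It maps $\mathcal D$ into itself and satisfies $(J\phi)''=J\phi''+\phi$ there. Solving a first-order differential equation gives
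$$R_\theta:=(\theta+J)^{-1}=\frac1\theta-\frac{J_\theta}{\theta^2},\qquad J_\theta\phi(z)=\frac z2\int_0^ze^{-(z^2-\xi^2)/4\theta}\phi(\xi)\,d\xi.\tag{11}$$
Define
$$T_\theta=\exp(b^2J_\theta),\qquad E_\theta=\exp(4R_\theta)=e^{4/\theta}T_\theta^{-1}.$$

The kernel of $J^{j+1}$ is $z(z^2-\xi^2)^j/(2\cdot4^jj!)$, and $J_\theta$ is $J$ conjugated with multiplication by $e^{-z^2/4\theta}$. Summing the exponential series yields
$$T_\theta\phi(z)=\phi(z)+z\int_0^zg_\theta(z^2-\xi^2)\phi(\xi)\,d\xi,\qquad\langle\ell_\theta,\phi\rangle=(T_\theta\phi-\phi)'(1).\tag{12}$$
Since $0\le J_\theta\le J$ and $\exp(b^2J)1=\cosh bz$, one has $\|T_\theta^{\pm1}\|_\infty\le\cosh b$. Therefore
$$\|E_\theta\|_\infty\le e^{6/\theta},\qquad\|E_\theta^{-1}\|_\infty\le e^{-2/\theta}.\tag{13}$$

The commutation rule for $J$ implies $(R_\theta\phi)''=R_\theta\phi''-R_\theta^2\phi$. Also $\partial_\theta R_\theta=-R_\theta^2$. Hence each of the families $F_\theta=R_\theta^2,\ E_\theta,\ E_\theta^{-1}$ satisfies
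$$(F_\theta\phi)''=F_\theta\phi''+(\partial_\theta F_\theta)\phi,\qquad\phi\in\mathcal D.\tag{14}$$
In other words, these operators map solutions of the heat equation with time variable $\theta$ to solutions.

In particular, $\Psi_\theta=E_\theta^{-1}1$ is a solution. It tends to zero as $\theta\to0$ by (13). Formula (4) gives
$$\Psi_\theta=\int_0^\theta K_\tau f(\theta-\tau)\,d\tau,\qquad f(\theta):=\Psi_\theta'(1)=\frac{e^{-4/\theta}}{\rho(\theta)}>0.\tag{15}$$
For a measure $\mu$, define
$$h_\theta(\tau;\mu)=\langle\mu,E_\theta K_\tau\rangle,\qquad V_\theta(\mu)=\int_0^\theta|h_\theta(\tau;\mu)|\,f(\theta-\tau)\,d\tau.$$
Ignoring the term $B-1$, this is the total injection $\int|\nu|\,dt$ that an initial error $\mu$ would cause if $\theta$ ran down to zero at unit speed.

**Lemma 4.1.** The following statements hold for $\theta>0$.

a) $\|S_\theta\mu\|\le V_\theta(\mu)\le e^{4/\theta}\|\mu\|$.

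b) $V_\theta(\mu)$ is nonincreasing in $\theta$.

c) The function $\rho$ is nondecreasing, $V_\theta(\delta_0)=1$, and $V_\theta\big(m_{\theta'}-\rho(\theta')\ell_\theta\big)\le1$ for $0\le\theta'\le\theta$.

d) Let $\bar\theta>0$ be absolutely continuous on $[t_1,t_2]$ with $\dot{\bar\theta}\ge-1$. Let $\sigma$ solve
$$\partial_t\sigma=\partial_z^2\sigma+(B-1)\sigma-\ell_{\bar\theta}\,\sigma(1,t)+d.\tag{16}$$
Then
$$V_{\bar\theta(t_2)}(\sigma(t_2))-V_{\bar\theta(t_1)}(\sigma(t_1))\le\int_{t_1}^{t_2}\Big(V_{\bar\theta}(d)-\frac{|\sigma(1,t)|}{\rho(\bar\theta)}\Big)dt.$$

e) If, in addition, $t_2-t_1=5\eta$ and $\bar\theta(t)=\eta+t_2-t$, then
$$V_\eta(\sigma(t_2))\le e^{-1/\eta}\|\sigma(t_1)\|+\int_{t_1}^{t_2}V_{\bar\theta}(d)\,dt.$$

The proof is given in Appendix A.

### 4.2 Proof of Theorem 3.2

Both (9) and (10) imply
$$|\nu|\le\kappa(1+\dot\theta)\quad\text{almost everywhere, with equality where }\theta>\varepsilon,\tag{17}$$
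where $\varepsilon=0$ for (9). In particular, $\dot\theta\ge-1$. For $\eta>0$ with $\eta\ge\varepsilon$, put
$$L_\eta=L+(1+\|\alpha\|)Ne^{8/\eta}.$$

The error satisfies
$$\partial_t\sigma=\partial_z^2\sigma+(B-1)\sigma+\delta_0\Delta-\alpha v-m_\theta\nu,\qquad\sigma(1,t)=\rho(\theta)\nu-v.\tag{18}$$
For any $\bar\theta\ge\max\{\theta,\eta\}$, this is (16) with
$$d=\delta_0\Delta-(\alpha+\ell_{\bar\theta})v-\big(m_\theta-\rho(\theta)\ell_{\bar\theta}\big)\nu.$$
The last term vanishes where $\bar\theta=\theta$. Lemma 4.1a), c) and (8) give
$$V_{\bar\theta}(d)+N/\rho(\bar\theta)\le L_\eta+|\nu|\,\mathbf 1_{\{\theta<\bar\theta\}}.\tag{19}$$

**Step 1: Decrease above the level $\eta$.** Take $\bar\theta=\max\{\theta,\eta\}$ and
$$W=V_{\bar\theta}(\sigma)+\kappa|\theta-\eta|.$$
Where $\theta>\eta$, one has $\kappa\dot\theta=|\nu|-\kappa$ and $|\nu|\le(|\sigma(1,t)|+N)/\rho(\theta)$. Where $\theta\le\eta$, one has $|\nu|-\kappa\dot\theta\le\kappa$. Lemma 4.1d) and (19) therefore yield, in integrated form,
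$$\dot W\le L_\eta-\kappa\quad\text{where }\theta>\eta,\qquad\dot W\le L_\eta+\kappa\quad\text{elsewhere}.\tag{20}$$
This holds for every $N$. It provides the a priori bound used in Appendix B to prove part a).

From now on, assume $L_\eta\le\kappa$.

**Step 2: A small $\theta$ certifies a small error.** Call a time $t$ *$\eta$-late* if
$$t\ge5\eta\qquad\text{and}\qquad e^{-1/\eta+5\eta-t}\|\sigma(0)\|\le\kappa\eta.$$
Every $t>0$ is $\eta$-late for all small $\eta$. Every $t\ge5\eta+\log^+(\|\sigma(0)\|/\kappa)$ is $\eta$-late.

Let $t$ be $\eta$-late and $\theta(t)\le\eta$. Since $\dot\theta\ge-1$, the function $\bar\theta(s)=\eta+t-s$ dominates $\theta(s)$ for all $s\le t$. By (17), $\int_{t-5\eta}^t|\nu|\le6\kappa\eta$. Lemma 4.1e) and (19) give
$$V_\eta(\sigma(t))\le e^{-1/\eta}\|\sigma(t-5\eta)\|+11\kappa\eta.$$
Furthermore, (2), (17), (18) and an integration by parts show that
$$\|\sigma(s)\|\le e^{-s}\|\sigma(0)\|+L_\eta+\kappa+\kappa\theta(s).$$
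Use this at $s=t-5\eta$, where $\theta(s)\le6\eta$. Since $e^{-1/\eta}\le\min\{1,\eta/2\}$, it follows that
$$V_\eta(\sigma(t))\le19\kappa\eta.\tag{21}$$

**Step 3: Confinement of $\theta$ and $\sigma$.** Suppose that $t_1$ is $\eta$-late and $\theta(t_1)\le\eta$. Any later interval on which $\theta>\eta$ starts with $W\le19\kappa\eta$ by (21). On that interval, $W$ does not increase by (20). Hence
$$\theta(t)\le20\eta\qquad\text{for all }t\ge t_1.\tag{22}$$

Next, suppose that $t-\eta$ is $\eta$-late and $\theta\le\eta$ on $[t-\eta,t]$. Apply (2) to (18) on this interval. Lemma 4.1a), (17) and (21) give
$$\|\sigma(t)\|\le V_\eta(\sigma(t-\eta))+\kappa\eta+2\kappa\eta\le22\kappa\eta.\tag{23}$$

**Step 4: Exactness.** Let $N=0$, so that $L_\eta=L$ for every $\eta$. By (20) and Lemma 4.1a), $\theta$ reaches each level $\eta<\theta(0)$ no later than $t^*$. Hence $\theta(t_1)=0$ for some $t_1\in(0,t^*]$.

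Letting $\eta\to0$ in (22) shows that $\theta=0$ on $[t_1,\infty)$. Letting $\eta\to0$ in (23) then shows that $\sigma=0$ there. Finally, (18) reduces to $\delta_0(\Delta-\nu)=0$. This proves b).

**Step 5: Accuracy.** Choose $\eta=\max\{\varepsilon,\,8/\log(N_0/N)\}$, so that $L_\eta\le(\kappa+L)/2$. Put $t_0=5\eta+\log^+(\|\sigma(0)\|/\kappa)$. By (20), there is a time $t_1$ with $\theta(t_1)\le\eta$ and
$$t_0\le t_1\le t_0+\frac{2(W(0)+2\kappa t_0)}{\kappa-L}.$$
Here $W(0)\le e^{4/\theta(0)}\|\sigma(0)\|+\kappa(\theta(0)+\eta)$ by Lemma 4.1a).

Now apply (22), and then (23) with $20\eta$ in place of $\eta$. This gives $\|\sigma(t)\|\le440\kappa\eta$ for $t\ge t_1+120\eta$, which proves c) and the bound in Remark 3. $\square$

## 5. Example

Consider a rod with lateral heat loss and an insulated sensor end, i.e., $\mathcal H=\mathbb R$, $B=0$, $a=-1$ and $q_0=q_1=0$. Its transfer function
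$$\frac1{\sqrt{s+1}\,\sinh\sqrt{s+1}}$$
decays faster than every power of $s$ in the right half-plane. The plant is already in normal form, with $\alpha=0$.

Write $r=y-\hat x(1,t)$ and choose $\kappa=2L$. While $\theta>0$, the observer reads
$$\begin{aligned}&\partial_t\hat x=\partial_z^2\hat x-\hat x+(g_\theta+2g'_\theta)(1-z^2)\,r,\\&\partial_z\hat x(0,t)=0,\qquad\partial_z\hat x(1,t)=2r/\theta^2,\qquad\dot\theta=\frac{\|\ell_\theta\|\,|r|}{2L}-1.\end{aligned}$$
As $\theta\to0$, the distributed source concentrates at the inaccessible end and becomes the boundary flux $\nu$. Without noise, the estimate is exact from the time $2\theta(0)+e^{4/\theta(0)}\|\sigma(0)\|/L$ onwards. For small $N$, the ultimate worst-case error lies between $L/(8\log(L/N))$ and $7040L/\log(L/2N)$.

The flux can also be reconstructed under noise. Integrating (18) over space and time gives
$$\Big|\int_{t-h}^t(\nu-\Delta)\,ds\Big|\le(2+h)\sup_{[t-h,t]}\|\sigma\|.$$
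Averages of $\nu$ over a fixed window thus estimate the averages of $\Delta$ with an ultimate error of $O(1/\log(1/N))$.

For a constant $a>0$ the rod is unstable. The same design applies with $P=\exp(-(a+1)J)$ in Theorem 3.1.

## 6. Conclusion

Exact finite-time observation under bounded unknown inputs does not require a finite relative degree. For reaction–diffusion equations in a rod or slab, one copy of the plant and one scalar state suffice. The same observer attains the optimal order of $L^1$ accuracy for small noise without knowing the noise level.

The constants have not been optimized, and no numerical study is claimed. It remains open whether the scalar state can be replaced by a static function of the output error, and whether the construction extends to domains without product structure.

## Appendix A. Proof of Lemma 4.1

### A.1 Properties of the gain

The derivative formula for Bessel functions gives
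$$\frac{g_\theta'}{g_\theta}(\zeta)=\frac{b^2}{2}\,\frac{I_2(s)}{sI_1(s)}-\frac b8,\qquad s=b\sqrt\zeta.$$
From $I_1=I_3+4I_2/s$ and $0\le I_3\le I_2$ it follows that
$$\frac{b^2}{2(4+b)}-\frac b8\le\frac{g_\theta'}{g_\theta}\le\frac{b^2}8\qquad\text{on }[0,1].$$
Hence $1+2g_\theta'/g_\theta\ge(16+3b^2)/(16+4b)>0$, and $\ell_\theta$ is positive.

Dropping the factor $e^{-\zeta/4\theta}$ in (7) increases both $g_\theta$ and $g'_\theta$, and turns $T_\theta1$ into $\cosh bz$. This proves (8). The atom in (7) gives $\rho(\theta)\le\theta^2/2$.

For $b\ge4$, one has $b/8\le g'_\theta/g_\theta\le b^2/8$. So for $0<\delta<1$,
$$m_\theta([\delta,1])\le\frac{(2+b^2/4)\,g_\theta(1-\delta^2)}{(\delta/2)\,g_\theta(1-\delta^2/4)}\le\frac{8+b^2}{2\delta}\,e^{-3b\delta^2/32}.$$
Thus $m_\theta\to\delta_0$ as $\theta\to0$.

### A.2 A positivity property of the heat kernel

Put $\lambda(\theta)=4/\theta^2$ and $\Gamma_\theta=\lambda(\theta)-4R_\theta^2$. Differentiating (11) in $\theta$ gives
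$$\Gamma_\theta\phi(z)=\frac{2z}{\theta^3}\int_0^z(2-\zeta)e^{-\zeta}\phi(\xi)\,d\xi,\qquad\zeta=\frac{z^2-\xi^2}{4\theta}.$$
The kernel changes sign. Nevertheless,
$$Q(\theta,\tau):=(\Gamma_\theta K_\tau)'(1)\ge0\qquad\text{for }0<\tau\le\theta.\tag{24}$$

To prove this, let $Y=1/(2\theta)$ and evaluate $\zeta$ at $z=1$. Then
$$\frac{\theta^3}2Q=2K_\tau(1)+\int_0^1\big[2-\zeta+Y(\zeta-3)\big]e^{-\zeta}K_\tau(\xi)\,d\xi.$$
If $Y\le1$, then $\zeta\le1/2$ and the bracket is at least $-1$. The claim follows from $K_\tau(\xi)\le K_\tau(1)$.

Now let $Y>1$. Substitute $w=Y(1-\xi)$, so that $\zeta=w-w^2/(2Y)$. Since $\tau\le\theta$, one can write $1/(4\tau)=Y/2+kY^2$ with $k\ge0$. Put
$$\omega(w)=e^{-kw^2},\qquad\chi(w)=(1-1/Y)\zeta-3+2/Y\ge-3.$$
Inserting (1) gives
$$\frac{\theta^3}2\sqrt{\pi\tau}\,Q\ge2+\sum_{j\in\mathbb Z}\int_0^Y\chi(w)\,e^{(2j-1)w-2j^2Y}\,\omega(w-2jY)\,dw.\tag{25}$$

*The term $j=0$.* Direct integration yields
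$$\Sigma(w):=2+\int_0^w\chi(s)e^{-s}ds=\frac1{Y^2}+\Big[2-\frac1{Y^2}-\Big(1-\frac1Y\Big)^2w+\frac{Y-1}{2Y^2}w^2\Big]e^{-w}.$$
Consequently $\Sigma(w)\ge(2-w)e^{-w}$, and
$$e^Y\Sigma(Y)=\frac{e^Y-1-Y}{Y^2}+\frac72-\frac Y2\ge4-\frac Y3+\frac{Y^2}{24}\ge\frac{10}3.$$
After an integration by parts, the constant $2$ and the term $j=0$ in (25) add up to
$$\Sigma(Y)\omega(Y)+2k\int_0^Yw\,\Sigma(w)\,\omega(w)\,dw.$$
The last integral is nonnegative, because $w(2-w)e^{-w}=(w^2e^{-w})'$ and $\omega$ is positive and nonincreasing. This part is therefore at least $\frac{10}3e^{-Y}\omega(Y)$.

*The terms $j\ne0$.* Here $\omega(w-2jY)\le\omega(Y)$. The integral of $e^{(2j-1)w-2j^2Y}$ over $[0,Y]$ equals $e^{-Y}-e^{-2Y}$ for $j=1$. For the other $j$, it is at most $\frac13e^{-n_jY}$, where $n_j=2j^2$ for $j<0$ and $n_j=2j^2-2j+1$ for $j\ge2$. The $n_j$ are distinct integers not less than $2$. Hence all these integrals sum to at most
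$$e^{-Y}-e^{-2Y}+\frac{e^{-2Y}}{3(1-e^{-Y})}\le e^{-Y}.$$
The terms $j\neq0$ thus contribute at least $-3e^{-Y}\omega(Y)$. Since $10/3>3$, this proves (24).

### A.3 Proof of part a)

By (15),
$$V_\theta(\mu)\le\langle|E_\theta^*\mu|,\Psi_\theta\rangle\le\|E_\theta\|_\infty\|\Psi_\theta\|_\infty\|\mu\|,$$
where $|E_\theta^*\mu|$ is the variation measure. The upper bound follows from (13).

For the lower bound, let $\phi\in C[0,1]$. By (13) and (14), $\psi_s=E_s^{-1}S_s\phi$ solves the heat equation and tends to zero as $s\to0$. By (12), its flux is
$$\psi_s'(1)=e^{-4/s}\langle\ell_s,S_s\phi\rangle=f(s)\langle S_sm_s,\phi\rangle.$$
Apply (4) at $s=\theta$, then apply $E_\theta$ and pair with $\mu$. The result is
$$S_\theta\mu=\int_0^\theta h_\theta(\tau;\mu)f(\theta-\tau)\,S_{\theta-\tau}m_{\theta-\tau}\,d\tau.$$
Each $S_sm_s$ has norm one, which proves the claim.

### A.4 Proof of part b)

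Fix $0<\tau<\theta$. By (14), $4R^2_{\theta-\tau+s}K_s$ solves the heat equation in $s$. Its flux is $-Q(\theta-\tau+s,s)$, and its initial value is $\lambda(\theta-\tau)\delta_1$. Formula (4) gives
$$4R_\theta^2K_\tau=\lambda(\theta-\tau)K_\tau-\int_0^\tau Q(\theta-s,\tau-s)K_s\,ds.$$
Since $\partial_\theta E_\theta=-4E_\theta R_\theta^2$, it follows, with $\mu$ suppressed, that
$$\partial_\theta h_\theta(\tau)=-\lambda(\theta-\tau)h_\theta(\tau)+\int_0^\tau Q(\theta-s,\tau-s)h_\theta(s)\,ds.\tag{26}$$
Similarly, $\partial_\theta\Psi_\theta=4R_\theta^2\Psi_\theta$ and (15) give
$$f'(\theta)=\lambda(\theta)f(\theta)-(\Gamma_\theta\Psi_\theta)'(1)=\lambda(\theta)f(\theta)-\int_0^\theta Q(\theta,s)f(\theta-s)\,ds.\tag{27}$$
By (8) and (13), $f$, $f'$ and $\lambda f$ tend to zero as $\theta\to0$. Extend them by zero to negative arguments, so that $f\in C^1(\mathbb R)$.

From (24) and (26), one obtains $\partial_\theta\big(|h_\theta(\tau)|f(\theta-\tau)\big)\le D_\theta(\tau;\mu)$, where
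$$D_\theta(\tau;\mu)=|h_\theta(\tau)|\,(f'-\lambda f)(\theta-\tau)+f(\theta-\tau)\int_0^\tau Q(\theta-s,\tau-s)|h_\theta(s)|\,ds$$
for $\tau<\theta$, and $D_\theta=0$ otherwise. Both terms are integrable in $\tau$, because $|h_\theta(\tau)|\le\|E_\theta\|_\infty K_\tau(1)\|\mu\|$. Exchanging the order of integration and using (27) at $\theta-s$ gives
$$\int_0^\infty D_\theta(\tau;\mu)\,d\tau=0.\tag{28}$$
Hence $V_\theta(\mu)$ is nonincreasing.

### A.5 Proof of part c)

If $\mu$ is scalar and $h_\theta(\tau;\mu)\ge0$ for $\tau<\theta$, then (15) gives
$$V_\theta(\mu)=\langle\mu,E_\theta\Psi_\theta\rangle=\langle\mu,1\rangle.$$
This applies to $\delta_0$, since $h_\theta(\tau;\delta_0)=e^{4/\theta}K_\tau(0)$. It settles the case $\theta'=0$.

It also applies to $n_\theta=-\partial_\theta\ell_\theta$. Indeed, $\partial_\theta T_\theta=-\Gamma_\theta T_\theta$ and (12) give $h_\theta(\tau;n_\theta)=e^{4/\theta}Q(\theta,\tau)\ge0$. Therefore $V_\theta(n_\theta)=-(1/\rho)'(\theta)$, and $\rho$ is nondecreasing. For $0<\theta'\le\theta$, part b) yields
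$$V_\theta(\ell_{\theta'}-\ell_\theta)\le\int_{\theta'}^\theta V_s(n_s)\,ds=\frac1{\rho(\theta')}-\frac1{\rho(\theta)}.$$
Multiplying by $\rho(\theta')$ completes the proof.

### A.6 Proof of parts d) and e)

Projections onto finitely many eigenvectors of $B$ commute with (16). By monotone convergence, it suffices to treat a finite-dimensional $\mathcal H$.

Fix $s>t_1$. For $t<s$, put $H(t,s)=h_{\bar\theta(t)}(s-t;\sigma(t))$. Use (3) with the test function $E_{\bar\theta(t)}K_{s-t}$. By (12), $\langle\ell_\theta,E_\theta K_\tau\rangle=-(E_\theta K_\tau)'(1)$, so the two terms containing $\sigma(1,t)$ cancel. With (14), what remains is
$$\partial_tH=(1+\dot{\bar\theta})\,(\partial_\theta h)_{\bar\theta}(s-t;\sigma(t))+(B-1)H+h_{\bar\theta}(s-t;d).\tag{29}$$

Let $Z(t,s)=|H(t,s)|\,f(\bar\theta(t)-s+t)$. Since $1+\dot{\bar\theta}\ge0$ and $B-1\le0$, Section A.4 gives
$$\partial_tZ\le(1+\dot{\bar\theta})D_{\bar\theta}(s-t;\sigma(t))+|h_{\bar\theta}(s-t;d)|\,f(\bar\theta-s+t).\tag{30}$$

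Now let $t\uparrow s\le t_2$. By (2), $\langle\sigma(t),K_{s-t}\rangle\to\sigma(1,s)$ for almost every $s$. The operator $E_\theta-e^{4/\theta}$ is a Volterra operator with bounded kernel. Applied to $K_{s-t}$, it gives bounded functions which tend to zero on $[0,1)$. Since $\sigma$ is continuous in $L^1$, it follows from (15) that
$$Z(t,s)\to|\sigma(1,s)|/\rho(\bar\theta(s)).$$

Integrate (30) over $t_1<t<\min\{s,t_2\}$, and then over $s>t_1$. The term containing $D$ vanishes by (28) and Fubini's theorem. This proves d).

In case e), the first term in (29) is zero. Hence, for $0<\tau<\eta$,
$$|h_\eta(\tau;\sigma(t_2))|\le|h_{6\eta}(\tau+5\eta;\sigma(t_1))|+\int_{t_1}^{t_2}|h_{\bar\theta(t)}(\tau+t_2-t;d(t))|\,dt.$$
Multiply by $f(\eta-\tau)$ and integrate over $\tau$. The last term contributes at most $\int V_{\bar\theta}(d)\,dt$. By (13) and (15), the first contributes at most
$$\langle|E_{6\eta}^*\sigma(t_1)|,S_{5\eta}\Psi_\eta\rangle\le e^{1/\eta}e^{-2/\eta}\|\sigma(t_1)\|.$$
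This proves e). $\square$

## Appendix B. Existence of solutions

Consider first the boundary layer observer (10), and write $r=y-\hat x(1,\cdot)$. For a given integrable $r$, equation (10) with $\nu=r/\rho(\theta)$ has a unique solution $\theta\ge\varepsilon/2$. This solution depends locally Lipschitz continuously on $r\in L^1$, in the maximum norm. The gain $\ell_\theta$ is smooth in $\theta>0$, and $\int_0^hK_\tau(1)\,d\tau\to0$ as $h\to0$. Hence (2) defines a contraction for $r$ on a ball in $L^1(0,h;\mathcal H)$ if $h$ is small.

Estimate (20) with $\eta=\theta(0)$ bounds $\theta$ on bounded time intervals. By (17), it also bounds $\int|\nu|$. Both bounds are uniform in $\varepsilon$. The solution is therefore global and unique.

Now let $\varepsilon_n\to0$ and fix $T>0$. The measures $\nu_n(t)\,m_{\theta_n(t)}(dz)\,dt$ on $[0,T]\times[0,1]$ are bounded. Along a subsequence, they converge weakly-$*$. The map
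$$(s,z)\mapsto\big[t\mapsto\mathbf 1_{\{t>s\}}K_{t-s}(z)\,e^{(t-s)(B-1)}\big]$$
is continuous into the $L^1$ functions on $(0,T)$ with values in the compact operators on $\mathcal H$. It is thus a uniform limit of finite sums of products with finite-rank values. By (2), $r_n$ converges to some $r$ in $L^1(0,T;\mathcal H)$.

For $t_1<t_2$ and every $\eta>0$,
$$-(t_2-t_1)\le\theta_n(t_2)-\theta_n(t_1)\le\eta+\frac1{\kappa\rho(\eta)}\int_{t_1}^{t_2}|r_n|\,dt.$$
So the $\theta_n$ are equicontinuous, and a subsequence converges uniformly to some $\theta\ge0$ for which $t+\theta$ is nondecreasing.

On compact subsets of $\{\theta>0\}$, one has $\nu_n\to r/\rho(\theta)$ in $L^1$. The differential equation for $\theta$ in (9) therefore holds on $\{\theta>0\}$. The increments of $\theta$ over the components of this set already account for its increment over any interval. Hence the measure $d\theta$ vanishes on $\{\theta=0\}$, and $\theta$ is absolutely continuous.

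By (17), the variation of the weak-$*$ limit of $\nu_n\,dt$ is at most $\kappa(1+\dot\theta)\,dt$. This limit thus has a density $\nu$, with $|\nu|\le\kappa$ almost everywhere on $\{\theta=0\}$. Finally, $\rho(\theta)$ and $m_\theta$ are continuous on $[0,\infty)$. Hence $\rho(\theta)\nu=r$, and the limit of the sources is $m_\theta\nu$. A diagonal argument in $T$ gives a solution of (9) on $[0,\infty)$. This proves Theorem 3.2a). $\square$
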